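# The Smallest Bounded Input Perturbation for Differentially Private Interval Observers: Asymptotic Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

Abstract— **An interval observer can process privatized measurements only if their perturbation is bounded, and its width grows with the bound. We ask how the smallest bound compatible with $(\epsilon,\delta)$-differential privacy depends on the number $m$ of samples. Let adjacency be defined by a ball of radius $\rho$ in a fixed symmetric norm that dominates a multiple of the $\ell_2$-norm. For fixed $\epsilon$, $\delta\to0$ and $m=\delta^{-\alpha+o(1)}$, we prove that the optimal bound over all mechanisms is $(\kappa(\alpha)+o(1))\frac{\rho}{\epsilon}\ln\frac1\delta$, where $\kappa(\alpha)$ is the value of a one-dimensional packing problem. To first order, the horizon costs nothing if $\alpha=0$ and is already infinite if $\alpha\ge1/2$. For $\ell_p$-adjacency with $1<p\le2$, saturation occurs exactly at $\alpha=p^{-p/(p-1)}$. If a participant can affect $k$ samples, the long-horizon constant grows like $\ln k$, compared with $k$ for truncated Laplace noise.**

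## I. Introduction

Safety-critical monitoring requires guaranteed bounds on the state of a system, and these bounds must often be computed from personal data. Interval observers [1] provide such bounds. Differential privacy [2], [3] protects the data, but its usual Laplace and Gaussian noises are unbounded and destroy the guarantee.

Degue and Le Ny [4] reconcile the two requirements by adding truncated Laplace noise [5] to each of the $m$ measured samples. Their noise bound $a_m$ increases with $m$, yet equals $\frac\rho\epsilon(\ln\frac1\delta+O(1))$ for every $m\le\infty$. Their adjacency relation uses the $\ell_1$-norm. It is just as natural to bound the energy of a participant's contribution, or the number of samples that she affects. Is the horizon then still free? If it is not, how long must it be to matter, and is white noise still the right choice?

Private set-based estimation has since been developed with numerically optimized truncated noise, for signals that differ at a single time [6]. For $k$ queries of unit sensitivity, a line of work [7]–[10] established the optimal order $\sqrt{k\ln(1/\delta)}/\epsilon$ of the maximal error. Dagan and Kur [9] attain it with bounded iid noise when $k$ is somewhat larger than $\ln(1/\delta)$, and they raise the question of the best bounded iid noise. Gaussian noise is asymptotically optimal among additive noises in high dimension for the mean squared error under $\ell_2$-sensitivity [11]. These results do not give the optimal almost sure bound when a fixed contribution can be placed anywhere in a long signal.

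Our main contribution is to determine this bound to first order as $\delta\to0$, with $\epsilon$ and the adjacency relation fixed. The result covers every growth exponent of the horizon and every symmetric norm for which an infinite horizon is feasible. The lower bound allows non-additive and non-causal mechanisms. As $m\to\infty$, white noise always pays the infinite-horizon price. Below a critical horizon, one does strictly better by coupling the noise samples through their maximum.

Several ingredients have precedents. Densities depending on the sup-norm appear in [7], [12], and smoothly vanishing densities in [9]. The reduction to additive noise is a standard averaging argument, see, e.g., [13], and the role of the $\ell_2$-norm goes back to [14], [15]. Our lower bound uses the sampling idea of finite de Finetti theorems [16]. Our admissible profiles are variants of the dual feasible functions of bin packing [17], and the closed forms use a packing argument from that literature and a theorem of [18].

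Section II states the problem. Section III constructs the noise and proves its optimality. Section IV computes the constant for two families of adjacency relations.

*Notation.* We write $\Lambda=\ln(1/\delta)$. Matrix inequalities and absolute values are element-wise, $L^+=\max\{L,0\}$, $L^-=L^+-L$, and $\mathbf 1$ is the all-ones vector. A *symmetric norm* $\|\cdot\|$ is a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\|(1,0,\dots)\|=1$. It is nondecreasing in the absolute value of each coordinate. For an infinite sequence, $\|d\|$ is the supremum of the norms of its truncations. We set
$$R=\sup_{d\neq0}\|d\|_2/\|d\|\in[1,\infty],$$
where $d$ ranges over finitely supported sequences.

## II. Background

### A. System Model and Interval Observer

As in [4], consider
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t\in\mathbb R^n,\qquad 0\le t\le T,$$
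with known bounds $\underline x_0\le x_0\le\overline x_0$, $\underline w_t\le w_t\le\overline w_t$ and $\underline v_t\le v_t\le\overline v_t$. Let $A-LC$ be nonnegative and Schur stable. If the aggregator receives a signal $\hat y$ with $\|\hat y-y\|_\infty\le a$, the observer
$$\begin{aligned}
\underline x_{t+1}&=(A-LC)\underline x_t+L\hat y_t+\underline w_t-L^+\overline v_t+L^-\underline v_t-a|L|\mathbf 1,\\
\overline x_{t+1}&=(A-LC)\overline x_t+L\hat y_t+\overline w_t-L^+\underline v_t+L^-\overline v_t+a|L|\mathbf 1
\end{aligned}$$
satisfies $\underline x_t\le x_t\le\overline x_t$ [1], [4]. For a matrix $\Phi\ge0$, the perturbation widens the interval published for $\Phi x_t$ by exactly
$$2a\,\Phi\sum_{j<t}(A-LC)^j|L|\mathbf 1.\tag{1}$$

### B. Differential Privacy and Problem Statement

We view $y$ as an element of $\mathbb R^m$, with $m=n(T+1)\le\infty$. Given a symmetric norm and $\rho>0$, two signals are adjacent if $\|y-\tilde y\|\le\rho$.

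**Definition 1.** *A mechanism $M$ is a Markov kernel from $\mathbb R^m$ to $\mathbb R^m$. It is $(\epsilon,\delta)$-differentially private if*
$$\mathbb P(M(y)\in S)\le e^\epsilon\,\mathbb P(M(\tilde y)\in S)+\delta\tag{2}$$
*for all adjacent $y,\tilde y$ and all measurable $S$. It has amplitude at most $a$ if $\|M(y)-y\|_\infty\le a$ almost surely for every $y$.*

We seek the infimum $a_m^*$ of the amplitudes of such private mechanisms. It determines the smallest possible value of (1). Passing to midpoints shows that $2a_m^*$ is also the infimal uniform width of private intervals that enclose every sample of every signal. Padding signals with zeros shows that $a_m^*$ is nondecreasing in $m$. By scaling, we take $\rho=1$ in all proofs.

## III. Design of the Smallest Perturbation

### A. Main Result

**Definition 2.** *Let $\alpha\in[0,\infty]$. A measurable function $g:(0,1)\to\mathbb R_+$ is $\alpha$-admissible if*
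$$\sum_{i=1}^l g(u_i)|d_i|\le\|d\|\tag{3}$$
*for all $l\ge1$, $d\in\mathbb R^l$ and $u_1,\dots,u_l\in(0,1)$ such that $\sum_iu_i<1$ and $u_2,\dots,u_l<\alpha$. We define*
$$\kappa(\alpha)=\inf\Big\{\int_0^1\frac{du}{g(u)}:\ g\text{ is }\alpha\text{-admissible}\Big\}.$$

To interpret this, say that a noise value has level $u$ if it is exceeded with probability $\delta^u$. Then $\epsilon g(u)$ is the slope of the negative log-density at that level, and (3) limits the privacy loss of every configuration more likely than $\delta$. Among $\delta^{-\alpha}$ samples, levels below $\alpha$ occur many times, so they necessarily occur together. Among the samples above level $\alpha$, only the largest needs to contribute to the loss.

**Theorem 1.** *Fix $\epsilon,\rho>0$ and a symmetric norm.*

*(i) If $R=\infty$, then $a_\infty^*=\infty$ for every $\delta<1$.*

*(ii) If $R<\infty$, $\delta\to0$ and $(\ln m)/\Lambda\to\alpha\in[0,\infty]$, where $m=\infty$ is allowed, then*
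$$a_m^*=(\kappa(\alpha)+o(1))\,\frac\rho\epsilon\ln\frac1\delta.\tag{4}$$
*This is attained by adding noise that is independent of the data.*

*(iii) If $R<\infty$, $\delta\to0$ and $m\to\infty$ at any rate, the optimal amplitude of additive iid noise is given by (4) with $\kappa(\infty)$ in place of $\kappa(\alpha)$.*

The theorem follows from Theorems 2 and 3 below. We first record the basic properties of $\kappa$.

**Lemma 1.** *The function $\kappa$ is nondecreasing, equals $1$ at $0$, and is constant on $[1/2,\infty]$. Its infimum can be restricted to nondecreasing left-continuous $g$, for which (3) also holds when $\sum_i u_i=1$. If $R<\infty$, then $\kappa\le2R$ and $\kappa(\alpha)\to1$ as $\alpha\to0$.*

*Proof.* Increasing $\alpha$ adds constraints, and for $\alpha=0$ the only constraint is $g\le1$. If $\sum_i u_i<1$, at most one $u_i$ is at least $1/2$, and we can label it $u_1$. Hence no constraint is added beyond $\alpha=1/2$.

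If $g$ is admissible, so is $u\mapsto\sup_{v<u}g(v)$. This function is nondecreasing, left-continuous and at least $g$ almost everywhere.

By the Cauchy–Schwarz inequality, $g(u)=\sqrt u/R$ is admissible, so $\kappa\le2R$. For $\eta\in(0,1)$, the function equal to $\eta\sqrt u/R$ for $u<\alpha$ and to $1-\eta$ otherwise is also $\alpha$-admissible. Thus $\kappa(\alpha)\le2R\sqrt\alpha/\eta+1/(1-\eta)$. □

### B. The Privacy-Preserving Noise

Assume $R<\infty$, and fix $\beta\in(0,1]$ and $\eta\in(0,1)$.

**Lemma 2.** *There exist a constant $K$, a $\beta$-admissible $g$ and an even convex $C^1$ function $U:\mathbb R\to\mathbb R_+$ such that:*

- *$U=0$ on $[-\eta,\eta]$, and $U(z_1)=1$ for some $0<z_1\le\kappa(\beta)+2\eta$;*
- *$U'$ is $K$-Lipschitz and $|U'|\le\min\{1,(KU)^{2/3}\}$;*
- *$|U'|=g(U)$ wherever $0<U<1$.*

*Proof.* Take a nondecreasing $\beta$-admissible $g_0$ with $\int_0^1 1/g_0<\kappa(\beta)+\eta$, and set $g_0(0)=0$. For $u\in[0,1]$, define
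$$\varphi(u)=\inf_{0\le v<1}\big\{g_0(v)^{3/2}+K\max(u-v,0)\big\},$$
and let $\varphi(u)=\varphi(1)$ for $u>1$. This function is nondecreasing and $K$-Lipschitz, and for $u<1$,
$$\min\{g_0(u/2)^{3/2},Ku/2\}\le\varphi(u)\le\min\{g_0(u)^{3/2},Ku\}.$$
As $K\to\infty$, it tends to $g_0^{3/2}$ at the continuity points of $g_0$. So $g=\varphi^{2/3}$ is admissible, and by dominated convergence $\int_0^11/g<\kappa(\beta)+\eta$ for large $K$.

Define $U$ on $[\eta,\infty)$ as the inverse of $u\mapsto\eta+\int_0^u1/g$. Extend it by zero on $[0,\eta]$ and then evenly. For $z>\eta$ we have $U'=g(U)$, and $U''=\frac23\varphi(U)^{1/3}\varphi'(U)\in[0,K]$ almost everywhere. □

Set
$$N=(1+\eta)\Lambda,\qquad\epsilon_0=\frac{\epsilon}{1+4\eta},\qquad b=z_1+2\eta,$$
$$U_0=\min\{U,\beta\},\qquad U_1=\min\{U,1\}-U_0.$$
Let $\tau(z)$ equal $1$ for $|z|\le b-\eta$, $\sin^2\frac{\pi(b-|z|)}{2\eta}$ for $b-\eta\le|z|\le b$, and $0$ otherwise. Let $\xi\in\mathbb R^m$ have the density
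$$f(\xi)\propto\exp\Big(-N\sum_iU_0(\xi_i)-N\max_iU_1(\xi_i)\Big)\prod_i\tau(\xi_i).\tag{5}$$
If $\beta=1$, then $U_1=0$ and the samples are iid, which also defines $\xi$ for $m=\infty$.

**Theorem 2.** *Let $R<\infty$, and suppose that $\beta=1$ or $\ln m\le(\beta+o(1))\Lambda$. For all sufficiently small $\delta$, publishing $\hat y=y+\rho N\xi/\epsilon_0$ is $(\epsilon,\delta)$-differentially private. Its amplitude is at most*
$$(1+\eta)(1+4\eta)(\kappa(\beta)+4\eta)\,\rho\Lambda/\epsilon.$$

*Proof.* The amplitude bound follows from $|\xi_i|\le b$. Let $m$ be finite, $\|d\|\le1$ and $\Delta=\epsilon_0d/N$, so that $|d_i|\le1$ and $\|d\|_2\le R$. We show that
$$\mathbb P\Big(\ln\frac{f(\xi)}{f(\xi+\Delta)}>\epsilon\Big)=O(e^{-N})=o(\delta)\tag{6}$$
uniformly in $d$, and also in $m$ if $\beta=1$. This implies (2). For $m=\infty$, (2) then holds on cylinder sets, and it extends to all measurable sets by the monotone class theorem.

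Let $\mathbb P_0$ be the product law whose marginal density is proportional to $e^{-NU_0}\tau$. The normalizing constant of this marginal is at least $2\eta$. If $\beta<1$, then
$$\mathbb P_0\big(\max_iU_1(\xi_i)>0\big)\le m(b/\eta)e^{-\beta N}\to0.$$
In all cases we therefore have, for small $\delta$,
$$d\mathbb P/d\mathbb P_0\le2e^{-N\max_iU_1(\xi_i)}.\tag{7}$$
Consequently, for any set $I$ of indices, the density of $(\xi_i)_{i\in I}$ is at most
$$2(2\eta)^{-|I|}e^{-NH_I}\prod_{i\in I}\tau(\xi_i),\qquad H_I:=\sum_{i\in I}U_0(\xi_i)+\max_{i\in I}U_1(\xi_i).\tag{8}$$

*1) The loss due to $\tau$.* Let $r_i=b-|\xi_i|$ and $Q=\sum_i\Delta_i^2r_i^{-2}\mathbf 1_{\{|\xi_i|\ge z_1\}}$. Since $\tau(\xi_i)\le(\pi r_i/2\eta)^2$, (8) with $I=\{i\}$ gives $\mathbb EQ=O(e^{-N})$.

The function $\omega=-\ln\tau$ has a locally Lipschitz derivative on $(-b,b)$. At distance $r$ from the boundary, $|\omega'|\le2/r$ and $\omega''\le5/r^2$. For large $N$ we have $|\Delta_i|\le\eta$, so coordinates with $|\xi_i|<z_1$ do not contribute. If $Q\le1/4$, the others satisfy $|\Delta_i|\le r_i/2$, and Taylor's formula gives
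$$\sum_i\big(\omega(\xi_i+\Delta_i)-\omega(\xi_i)\big)\le\sum_i\Delta_i\omega'(\xi_i)+10Q.$$
The law of $\xi$ is invariant under sign changes, so the sum on the right has second moment at most $4\mathbb EQ$. By Markov's inequality, this part of the loss is at most $\eta\epsilon_0$ outside an event of probability $O(e^{-N})$.

*2) The small coordinates of $d$.* Put $\psi=U'\mathbf 1_{\{U<\beta\}}$. Considering separately $U(z)<\beta$ and $U(z)\ge\beta$, we get
$$U_0(z+t)-U_0(z)\le t\psi(z)+Kt^2/2.\tag{9}$$
The same inequality holds for $\min\{U,1\}$, with $U'\mathbf 1_{\{U<1\}}$ in place of $\psi$. The quadratic terms add at most $K\epsilon_0^2R^2/(2N)\le\eta\epsilon_0$ to the loss in total.

Let $\gamma=\eta/(3R)$. Since $|\psi|\le(KU_0)^{2/3}$, there is a constant $K'\ge1$ with $|\psi|\le\gamma\sqrt{U_0}+K'U_0$. For $|t|\le N/(4K')$, it follows that
$$|t\psi|\le\gamma^2t^2/N+NU_0/2.$$
Moreover, for large $N$,
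$$\mathbb E_0\big[\psi^2e^{NU_0/2}\big]\le\frac b\eta\sup_{u\ge0}\,(Ku)^{4/3}e^{-Nu/2}=O(N^{-4/3})\le\frac{\gamma^2}N.$$
As $\psi$ is odd and $\cosh s\le1+s^2e^{|s|}$, we obtain for these $t$
$$\mathbb E_0e^{t\psi(\xi_i)}\le1+\frac{\gamma^2t^2}Ne^{\gamma^2t^2/N}\le e^{2\gamma^2t^2/N}.$$
Let $\theta=\eta/(8K')$ and $I=\{i:|d_i|>\theta\}$. Chernoff's bound with $t=2Nd_i/\eta$ and (7) give
$$\mathbb P\Big(\sum_{i\notin I}d_i\psi(\xi_i)>\eta\Big)\le2e^{-2N+8N/9}\le2e^{-N}.$$
Outside this event, the linear terms of (9) with $i\notin I$ add at most $\eta\epsilon_0$ to the loss.

*3) The large coordinates and the maximum.* Since $|I|\le R^2/\theta^2$, (8) gives $\mathbb P(H_I\ge1)=O(e^{-N})$. Suppose that $H_I<1$, and let $j$ maximize $U_1(\xi_i+\Delta_i)$ over all $i$. The maximum in (5) increases by at most $U_1(\xi_j+\Delta_j)-U_1(\xi_j)$.

If $j\notin I$, this adds at most $\theta\epsilon_0\le\eta\epsilon_0$ to the loss, because $U_1$ is $1$-Lipschitz. If $j\in I$, we combine it with the $U_0$ term of coordinate $j$ and apply (9) to $U_0+U_1=\min\{U,1\}$.

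In either case, the remaining linear terms add at most
$$\epsilon_0\sum_{i\in I'}|d_i|\,|U'(\xi_i)|,\qquad I'=\{i\in I:\ i=j\text{ or }U(\xi_i)<\beta\}.$$
The levels $U(\xi_i)$, $i\in I'$, sum to at most $H_I<1$, and at most one of them reaches $\beta$. Terms of level zero vanish. By admissibility of $g$, the displayed quantity is at most $\epsilon_0$.

The total loss is thus at most $(1+4\eta)\epsilon_0=\epsilon$ outside an event of probability $O(e^{-N})$, which is (6). □

The upper bounds of Theorem 1 follow by letting $\eta\to0$. We take $\beta=\alpha$ if $0<\alpha<1/2$, and $\beta=1$ if $\alpha\ge1/2$ or if iid noise is required. For $\alpha=0$, we also let $\beta\to0$ and use Lemma 1.

The noise can be drawn in advance and added causally. By (7), rejection sampling from $\mathbb P_0$ needs at most two trials on average. For $\beta<1$, however, the $m$ samples must be drawn jointly, which requires a trusted source if they belong to several agents.

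### C. Optimality Among All Mechanisms

**Lemma 3.** *Let $m<\infty$ and $\delta'>\delta$. If an $(\epsilon,\delta)$-differentially private mechanism has amplitude at most $a$, there is an exchangeable random vector $\zeta\in[-a,a]^m$ such that*
$$\mathbb E\phi(\zeta+d)\le e^\epsilon\,\mathbb E\phi(\zeta)+\delta'\tag{10}$$
*for all $\|d\|\le\rho$ and all measurable $\phi$ with values in $[0,1]$.*

*Proof.* Let $Y$ be uniform on $[0,B]^m$ and $\zeta=M(Y)-Y$. Inequality (2) extends to $[0,1]$-valued functions by integration over level sets, so
$$\mathbb E\phi(\zeta+d)\le e^\epsilon\,\mathbb E\phi\big(M(Y-d)-(Y-d)\big)+\delta.$$
The total variation distance between $Y$ and $Y-d$ is at most $m/B$, which gives (10) for large $B$. Permuting the coordinates of $\zeta$ uniformly at random preserves (10). □

**Theorem 3.** *Statement (i) of Theorem 1 holds, and so do the lower bounds in (ii) and (iii).*

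*Proof.* For (i), suppose that a mechanism for $m=\infty$ has finite amplitude $a$. Take a finitely supported $d$ with $\|d\|\le1$ and $\|d\|_2=r$. Apply Lemma 3, with $\delta'=(1+\delta)/2$, to the coordinates supporting $d$. By averaging over signs, we may choose the signs of $d$ so that $\mathbb E\langle d,\zeta\rangle^2\le a^2r^2$. Let $\phi$ be the indicator of $\{\langle d,\cdot\rangle>r^2/2\}$. Then (10) and Markov's inequality give
$$1-\delta'\le4(1+e^\epsilon)a^2/r^2.$$
Hence $r$ is bounded, and $R<\infty$.

For (ii), Lemma 1 and the monotonicity of $a_m^*$ allow us to assume $\alpha\le1/2$. Consider a sequence $\delta\to0$ and private mechanisms whose amplitudes satisfy $\epsilon a/\Lambda\to\bar a<\infty$. We must show that $\bar a\ge\kappa(\alpha)$, and we may pass to subsequences freely.

Take $\zeta$ from Lemma 3 with $\delta'=2\delta$, and put $\xi=\epsilon\zeta/\Lambda$. For a fixed finitely supported $d$, iterating (10) $\lceil\Lambda\|d\|/\epsilon\rceil$ times gives
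$$\mathbb E\phi(\xi+d)\le c_\epsilon\,\delta^{-\|d\|}\big(\mathbb E\phi(\xi)+\delta\big),\tag{11}$$
where $c_\epsilon$ depends only on $\epsilon$.

*1) Fixing the empirical distribution.* For $z\in\mathbb Q_+$, let
$$\nu_z(\xi)=\#\{i:\xi_i\ge z\},\qquad V_z(\xi)=\frac1\Lambda\ln\frac m{\max\{\nu_z(\xi),1\}}\in[0,1].$$
Replacing $\xi$ by $-\xi$ if necessary, we have $\mathbb P(\nu_0\ge m/2)\ge1/2$.

Enumerate $\mathbb Q_+$, and choose integers $r\to\infty$ with $r^r\le\Lambda$. Partition the set $\{\nu_0\ge m/2\}$ by locating each of the first $r$ variables $V_z$ in one of $r$ equal subintervals of $[0,1]$. Some cell $E\subset\mathbb R^m$ has probability at least $1/(2\Lambda)$. It is a permutation-invariant finite union of boxes. Along a subsequence, each $V_z$ converges uniformly on $E$ to a constant $V(z)\in[0,\alpha]$.

Let $D(\xi)$ be the least number of coordinates of $\xi$ that must be changed to reach $E$, and let $W=e^{-D}$. This weight is permutation-invariant and equals $1$ on $E$. Changing $l$ coordinates changes it by a factor of at most $e^l$.

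*2) Tail exponents.* For $\mathbf z=(z_1,\dots,z_l)\in\mathbb Q_+^l$, define
$$G(\mathbf z)=\mathbb E\big[W(\xi)\mathbf 1_{\{\xi_1\ge z_1,\dots,\xi_l\ge z_l\}}\big].$$
If $\alpha=0$ we use only $l=1$, and otherwise $m\to\infty$, so this is well defined. Along a further subsequence, for every $\mathbf z$ there is $F(\mathbf z)\in[0,1]$ such that
$$G(\mathbf z)+\delta=\delta^{F(\mathbf z)+o(1)}.$$
For $d\in\mathbb Q_+^l$, apply (11) to
$$\phi(\xi)=W(0,\dots,0,\xi_{l+1},\dots,\xi_m)\,\mathbf 1_{\{\xi_i\ge z_i+d_i,\ i\le l\}}.$$
This gives $G(\mathbf z)\le c_\epsilon e^{2l}\delta^{-\|d\|}(G(\mathbf z+d)+\delta)$, and hence
$$F(\mathbf z+d)\le F(\mathbf z)+\|d\|.\tag{12}$$

In the rest of this proof, $U$ denotes $F$ for $l=1$. It is nondecreasing and $1$-Lipschitz, so it extends to $\mathbb R_+$. By exchangeability, $G(0)=\mathbb E[W\nu_0/m]\ge1/(4\Lambda)$, so $U(0)=0$. The amplitude bound gives $U(z)=1$ for $z>\bar a$, and so $U(\bar a)=1$.

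*3) Levels below $\alpha$ add up.* We claim that
$$F(\mathbf z)=\min\Big\{1,\sum_iU(z_i)\Big\}\quad\text{if }U(z_2),\dots,U(z_l)<\alpha.\tag{13}$$
Let $G^\circ$ be defined as $G$, with the expectation restricted to $\{D\le\Lambda\}$. Then $0\le G-G^\circ\le\delta$, so $G^\circ$ gives the same exponents $F$.

On $\{D\le\Lambda\}$, the count $\nu_z$ differs by at most $\Lambda$ from its value at a point of $E$. Uniformly on this set, we thus have $\nu_z=m\delta^{V(z)+o(1)}\gg\Lambda$ if $V(z)<\alpha$, and $\nu_z\le m\delta^{\alpha+o(1)}$ if $V(z)=\alpha$. Now
$$G^\circ(z)=\mathbb E\big[W\mathbf 1_{\{D\le\Lambda\}}\nu_z/m\big],\qquad\frac1{2\Lambda}\le\mathbb E\big[W\mathbf 1_{\{D\le\Lambda\}}\big]\le1.$$
Therefore $U(z)<\alpha$ implies $V(z)=U(z)$.

Next, average $G^\circ(\mathbf z)$ over the permutations of coordinates $2,\dots,m$. This replaces the indicator of $\{\xi_i\ge z_i,\ 2\le i\le l\}$ by the fraction of tuples of distinct indices that meet these thresholds. The number of such tuples lies between $\prod_{i\ge2}(\nu_{z_i}-l)$ and $\prod_{i\ge2}\nu_{z_i}$, out of $(1+o(1))m^{l-1}$ in total. Hence
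$$G^\circ(\mathbf z)=\delta^{\,U(z_2)+\dots+U(z_l)+o(1)}\,G^\circ(z_1),$$
which proves (13).

*4) Extracting a profile.* Let $z_1,\dots,z_l>0$ be points of differentiability of $U$ with $\sum_iU(z_i)<1$ and $U(z_i)<\alpha$ for $i\ge2$. By (12), (13) and continuity,
$$\sum_i\big(U(z_i+td_i)-U(z_i)\big)\le t\|d\|$$
for $d\ge0$ and small $t>0$. Therefore
$$\sum_iU'(z_i)d_i\le\|d\|.\tag{14}$$

For $u\in(0,1)$, let $X(u)=\min\{z:U(z)=u\}\in(0,\bar a]$. The function $X$ is increasing, and the Lipschitz function $U$ maps null sets to null sets. So for almost every $u$, both $X'(u)$ and $g(u):=U'(X(u))$ exist, and their product is $1$. Set $g=0$ elsewhere. By (14), $g$ is $\alpha$-admissible, and
$$\bar a\ge\int_0^1X'(u)\,du=\int_0^1\frac{du}{g(u)}\ge\kappa(\alpha).$$

For (iii), the iid noise itself satisfies (10). Choose its sign so that $\mathbb P(\xi_1\ge0)\ge1/2$, and take $W=1$ in step 2. Independence gives (13) with no restriction on the levels. Step 4 then yields an $\infty$-admissible profile. □

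## IV. Examples

For the $\ell_1$-norm, $g=1$ is admissible and $\kappa\equiv1$. The mechanism of [4] is therefore optimal to first order at every horizon. We now compute $\kappa$ for two families in which the horizon matters.

### A. Energy and $\ell_p$ Adjacency

**Theorem 4.** *Let $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$. Put $q=p/(p-1)$ and $\alpha_*=p^{-q}$. Then $\kappa(\alpha)=p$ for $\alpha\ge\alpha_*$, whereas for $0<\alpha<\alpha_*$,*
$$\kappa(\alpha)=\min_{0<c\le1}\frac pc\Big[1+(c\alpha)^{1/p}-(1-c+c\alpha)^{1/p}\Big]<p.\tag{15}$$

*Proof.* With $h=g^q$, condition (3) reads $\sum_ih(u_i)\le1$. The choice $h(u)=u$ gives $\kappa\le p$. By monotonicity, it suffices to treat $0<\alpha\le\alpha_*$. Note that $\alpha_*\le1/e$, since $\ln p\ge1/q$.

For $0<c\le1$, the function
$$h_c(u)=\begin{cases}cu,&u<\alpha,\\1-c(1-u),&u\ge\alpha,\end{cases}$$
satisfies the constraints, and $J(c)=\int_0^1h_c^{-1/q}$ is the expression minimized in (15). Put $r=1+1/q$, $w_0(u)=(cu)^{-r}$ and $w_1(s)=(1-cs)^{-r}$. The function $J$ is convex, tends to $\infty$ as $c\to0$, and satisfies
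$$qJ'(c)=\int_0^{1-\alpha}s\,w_1(s)\,ds-\int_0^\alpha u\,w_0(u)\,du.\tag{16}$$
Also $J(1)=p$ and $J'(1)=\alpha^{-1/q}-p\ge0$. So $J$ has a minimizer $c$ with $J'(c)=0$, and $J(c)<p$ exactly when $\alpha<\alpha_*$. Fix this $c$, and let $h$ satisfy the constraints. We show that $\int_0^1h^{-1/q}\ge J(c)$.

Let $H(s)$ be the supremum of $\sum_ih(u_i)$ over tuples with all $u_i<\alpha$ and $\sum_iu_i<s$. Then $h(1-s)\le1-H(s)$. Convexity of $t\mapsto t^{-1/q}$ and the equality of the two integrals in (16) give
$$q\Big(J(c)-\int_0^1h^{-1/q}\Big)\le\int_0^1h_c^{-r}(h-h_c)\le\int_0^\alpha w_0h-\int_0^{1-\alpha}w_1H.\tag{17}$$

To bound the right-hand side, we first show that
$$\frac2{b^2}\int_0^bh\le\frac{H(s)}s\quad\text{for }0<b\le\min\{s,\alpha\}.\tag{18}$$
This is the classical perfect packing of a uniform distribution [17]. Let $b\le s'<s$. Choose $j\ge0$ with $2^{-j-1}s'<b\le2^{-j}s'$, and put $b'=2^{-j}s'-b$. For $u\in(b',b)$, packing $2^j$ copies of the pair $(u,b+b'-u)$ gives
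$$h(u)+h(b+b'-u)\le2^{-j}H(s).$$
Integrating, we get $\int_{b'}^bh\le\frac{H(s)}{s'}\int_{b'}^bu\,du$. Since $b'<2^{-j-1}s'$, repeating this step with $b'$ in place of $b$ exhausts $(0,b)$. Letting $s'\uparrow s$ proves (18) for $b<s$, and continuity in $b$ covers $b=s$.

Define the measures
$$\mu_0(db)=\frac{b^2}2\big(-w_0'(b)\,db+w_0(\alpha)\,\mathrm{Dirac}_\alpha(db)\big)\ \text{ on }(0,\alpha],\qquad\mu_1(ds)=s\,w_1(s)\,ds\ \text{ on }(0,1-\alpha).$$
Their total masses are the two integrals in (16), so they are equal. For $t<\alpha$ we have $ct<1/2$, and hence
$$\mu_0((0,t])=\frac r{2-r}\,\frac{t^2}2(ct)^{-r}\ge\frac{t^2}2(1-ct)^{-r}\ge\mu_1((0,t]).$$
The same comparison holds for $t\ge\alpha$, where $\mu_0$ has its full mass. The two measures can therefore be coupled so that $b\le s$. Integrating (18) over this coupling gives $\int_0^\alpha w_0h\le\int_0^{1-\alpha}w_1H$, so the right-hand side of (17) is nonpositive. □

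For energy adjacency, $p=2$, the constant rises from $1$ to $2$ and saturates at $m=\delta^{-1/4}$. For instance, $\kappa(1/64)=3/2$ with $c=4/9$, and $\kappa(1/10)=15/8$ with $c=32/45$.

### B. Participants Affecting $k$ Samples

For an integer $k\ge2$, let $\|d\|=\max\{\|d\|_\infty,\|d\|_1/k\}$. Its unit ball is the convex hull of the vectors with at most $k$ nonzero entries, each of magnitude at most one.

**Theorem 5.** *For this norm,*
$$\kappa(\alpha)=\begin{cases}\big(\sqrt{(k-1)\alpha}+\sqrt{1-\alpha}\big)^2,&0\le\alpha\le1/k,\\[2pt]\inf_{t>0}\,(1+k/t)\ln(1+t),&\alpha\ge1/2.\end{cases}$$
*The second expression is $\ln k+\ln\ln k+1+o(1)$ as $k\to\infty$.*

*Proof.* Condition (3) now reads $\sum_{i\le l}g(u_i)\le1$ for $l\le k$. For the lower bounds, we take $g$ nondecreasing and left-continuous.

Let $0<\alpha\le1/k$. For $t\in(0,1)$, admissibility gives $(k-1)g(\alpha t)+g(1-(1-\alpha)t)\le1$. By the Cauchy–Schwarz inequality,
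$$\int_0^1\frac{du}{g(u)}=\int_0^1\Big[\frac\alpha{g(\alpha t)}+\frac{1-\alpha}{g(1-(1-\alpha)t)}\Big]dt\ge\sigma^2,$$
where $\sigma=\sqrt{(k-1)\alpha}+\sqrt{1-\alpha}$. Equality holds for the admissible function equal to $\sqrt{\alpha/(k-1)}/\sigma$ on $(0,\alpha)$ and to $\sqrt{1-\alpha}/\sigma$ on $[\alpha,1)$.

Let $\alpha\ge1/2$. The function $g_t(u)=(1+tu)/(k+t)$ is admissible, and $\int_0^11/g_t=(1+k/t)\ln(1+t)$. For $k=2$, the limit $t\to0$ matches $\kappa(1/2)=2$. For $k\ge3$, this integral decreases near $t=0$ and diverges as $t\to\infty$, so it has a minimizer $t>0$. Stationarity reads
$$\int_0^1(u-1/k)\,g_t(u)^{-2}\,du=0.$$
The probability density proportional to $g_t^{-2}$ is thus decreasing on $[0,1]$, with mean $1/k$.

Wang and Wang [18] proved that, for any decreasing density on $[0,1]$ with mean at least $1/k$, there are $k$ random variables with this density and a constant sum. Here that sum is $1$. Applying admissibility to these variables and taking expectations gives $\int_0^1(g-g_t)g_t^{-2}\le0$. Since $1/g\ge1/g_t-(g-g_t)/g_t^2$, the profile $g_t$ is optimal.

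Finally, $t=k\ln k$ gives the stated expansion as an upper bound. For $t\ge k$, the objective is at least $\ln t+(k/t)\ln k\ge\ln(k\ln k)+1$. For $t\le k$, it is at least $2\ln(1+k/2)$. □

For $k=2$, we get $\kappa(\alpha)=1+2\sqrt{\alpha(1-\alpha)}$ on $[0,1/2]$. The universal saturation exponent $1/2$ of Lemma 1 therefore cannot be lowered.

### C. Effect on the Observer

For the five-firm market model and the observer gain of [4], the excess width (1) of the interval for total production tends to about $10a$. The table gives the leading constant of $a$, in units of $\frac\rho\epsilon\ln\frac1\delta$. Its last column is the truncated Laplace noise of [4], calibrated to the smallest $\ell_1$-ball that contains the adjacency ball. The entries are asymptotic values as $\delta\to0$, not simulation results.

| Adjacency | $\alpha=0$ | $\alpha=1/64$ | $\alpha=1/10$ | $\alpha\ge1/2$, or iid with $m\to\infty$ | Noise of [4] |
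|---|---|---|---|---|---|
| $\ell_1$ | 1 | 1 | 1 | 1 | 1 |
| $\ell_2$ | 1 | 1.5 | 1.875 | 2 | $\sqrt m$ |
| $k=10$ samples | 1 | 1.87 | 3.6 | 4.56 | 10 |

## V. Conclusion

For fixed $\epsilon$ and $\delta\to0$, we have determined to first order the smallest bounded perturbation that makes a signal differentially private. The result holds for every horizon exponent and every symmetric adjacency norm with $R<\infty$. White noise is optimal to first order once the horizon reaches a critical power of $1/\delta$, whose exponent is at most $1/2$. On shorter growing horizons, noise coupled through its maximum gives strictly narrower intervals. Lower-order terms, which matter at moderate $\delta$, remain to be found. Our lower bound concerns mechanisms that enclose the whole measured signal, and it does not cover architectures that aggregate the data before perturbing it.
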